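# How Much Confounded Data Replaces the Product-Rate Condition? Optimal Confidence Intervals for Average Treatment Effects from Multiple Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals (CIs) for the average treatment effect (ATE) can draw on a small unconfounded dataset of size $n$ and a large, possibly confounded dataset of size of order $N$. Suppose that the propensity and outcome learners converge at rates $n^{-a}$ and $n^{-b}$. The prediction-powered CI of Wang et al. (2025) requires $a+b\ge1/2$. We show that the large dataset relaxes this condition, and we determine by exactly how much. If $a+b<1/2$, valid CIs of length $O(n^{-1/2})$ exist for all such learners if and only if $a>1/4$ and $N\gtrsim n^{(1-2b)/(2a)}$. We assume no smoothness, sparsity or function class, and the learners need to be accurate only at the true distribution. More generally, we find the minimax CI length, up to constants, as a function of the two sample sizes, the learning curves and the number of calls to the learners. The results extend to an unknown covariate shift between the datasets.

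## 1 Introduction

A CI for the ATE from observational data relies on two fitted nuisance functions, the propensity score and the outcome regression. Wang et al. (2025, Theorem 4.2) combine an unconfounded dataset $\mathcal D^1$ with a larger, confounded dataset $\mathcal D^2$. Their CI is valid when the product of the two nuisance errors is negligible relative to $n^{-1/2}$. This requirement stays the same however large $\mathcal D^2$ is. We ask *whether confounded data can weaken it*.

**Motivating example:** A specialist registry records all confounders for $n$ patients. Its propensity score is learned at rate $n^{-1/3}$, but its outcome regression only at rate $n^{-1/10}$. The coverage of the existing CI can then tend to zero. Our correction restores nominal coverage, at the same width, once $N\gg n^{6/5}$ records from other hospitals are available. If $N\ll n^{6/5}$, no method can guarantee a valid CI of length $O(n^{-1/2})$ from these rates.

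**Why do simple remedies fail?** Training the propensity learner on $\mathcal D^2$ targets the wrong function, since the treatment rules differ. Labeling $\mathcal D^2$ with the fitted propensity score and retraining does not, by itself, tell us how to improve that fit.

**Intuition:** A rate also describes what the learner would do with $m\gg n$ records. The large dataset supplies their covariates, so only their treatments are missing. If we repeatedly simulate treatments from the current fit and double the sample, we reach accuracy $m^{-a}$ with probability at least $\exp(-Cm^{1-2a})$. Many independent runs therefore produce a dictionary that contains an accurate propensity score. We cannot identify this element, but we can balance the bias against all elements at once.

We make **three contributions**:

1. We recenter the CI of Wang et al. It remains valid under their rate condition and becomes valid under a strictly weaker one (Theorem 4.3).
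2. We extend the result to an unknown covariate shift (Theorem 5.1).
3. We prove a matching lower bound, without logarithmic gaps, for all sample sizes and call budgets (Theorem 6.1).

## 2 Related Work

Three lines of research bear on our results.

**CIs from multiple datasets:** Wang et al. (2025) adapt prediction-powered inference (Angelopoulos et al., 2023) to the ATE, with the product-rate condition of double machine learning (Chernozhukov et al., 2018). Jung and Yang (2026) and Chernozhukov et al. (2026) optimize the variance of related estimators when the assignment mechanism is known. We study the bias that arises when it is unknown.

**The product rate and its limits:** The product rate is optimal if one knows only the errors of two given fits (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Those lower bounds do not constrain the learners at other sample sizes. Faster rates are known under smoothness (Robins et al., 2008), sparsity (Wang and Shah, 2024), a specified convex class (Hirshberg and Wager, 2021), or a working space that captures the nuisance errors (Chernozhukov and Shi, 2026).

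Closest to us are Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026). They obtain rates sharper than the product for partial linear models, and Gu et al. also treat the ATE. Their black box is a given function class with controlled approximation and stochastic errors. Ours is an algorithm with a rate at a single distribution. To our knowledge, the product rate was the best available guarantee under this hypothesis. Theorem 6.1 shows that it cannot be improved unless $N\gg n$. Our balancing step adapts ideas of Wang and Shah (2024) and Gu et al. (2026), together with classical chaining and median-of-means estimation (see Lugosi and Mendelson, 2019).

**Covers from learners:** The link between learning rates and covering numbers is classical (Benedek and Itai, 1991; Yang and Barron, 1999). Hopkins et al. (2022) build covers by running a learner on labelings of unlabeled data. Alon et al. (2026) refine covers iteratively, at less than the cost of guessing all labels. Our dictionary follows these ideas, and each of its runs resembles predictive resampling (Fong et al., 2023).

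## 3 Problem Setup

**Setting:** The dataset $\mathcal D^1$ contains $n$ i.i.d. copies of $O=(X,A,Y)\in\mathbb R^d\times\{0,1\}\times\mathbb R$. For notational convenience, $n$ is a multiple of three. The independent dataset $\mathcal D^2$ contains $2N$ i.i.d. records with the same covariate distribution, where $N\ge n/2$. Its treatments and outcomes are arbitrary. Its first half is used to fit any conditional effect predictor $\hat\tau_2$, clipped to $[-2,2]$. The covariates of its second half are $\tilde X_1,\dots,\tilde X_N$.

Write $\pi(X)=E[A\mid X]$ and $\mu(X,A)=E[Y\mid X,A]$. The symbol $\|\cdot\|$ denotes the $L^2$ norm under the law of $O$.

**Target estimand:** We seek a CI for $\tau=E[Y(1)-Y(0)]$ in the population of $\mathcal D^1$.

**Assumption 3.1.** In $\mathcal D^1$, consistency and unconfoundedness hold, so that $\tau=E[\mu(X,1)-\mu(X,0)]$. For a known $\kappa\in(0,1/4]$, we have $\kappa\le\pi\le1-\kappa$. After rescaling by a known constant, $E[Y^2\mid X,A]\le1$.

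These bounds make explicit the usual regularity conditions for the augmented inverse-propensity weighted (AIPW) estimator.

**Learners:** A learner is a measurable, possibly randomized algorithm that accepts a sample of any size. The propensity learner reads pairs $(X,A)$, and its output is clipped to $[\kappa,1-\kappa]$. The outcome learner reads triples $(X,A,Y)$, and its output is clipped to $[-1,1]$. Let $\hat\pi_m$ and $\hat\mu_m$ be their outputs on $m$ i.i.d. copies of $O$. We may call these learners at most $q\in[6,\infty]$ times in total.

**Assumption 3.2 (Learning curves).** For a nonincreasing function $\omega$ with $\omega(x)\to0$ as $x\to\infty$, and for all $m\ge1$ and $x>0$,
$$
\Pr\big(\|\hat\pi_m-\pi\|>x\,\epsilon_\pi(m)\big)\le\omega(x),\qquad \Pr\big(\|\hat\mu_m-\mu\|>x\,\epsilon_\mu(m)\big)\le\omega(x).
$$
Here $\epsilon_\pi(1)=\epsilon_\mu(1)=1$ and, for some $\beta\in(0,1/4]$ and all $1\le s\le t$,
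$$
(s/t)^{1/2-\beta}\le\frac{\epsilon_\pi(t)}{\epsilon_\pi(s)}\le(s/t)^{\beta},\qquad (s/t)^{1/2-\beta}\le\frac{\epsilon_\mu(t)}{\epsilon_\mu(s)}\le1. \tag{1}
$$

For a fixed distribution, the tail bounds say only that the errors are $O_p(\epsilon_\pi(m))$ and $O_p(\epsilon_\mu(m))$. Condition (1) includes $\epsilon_\pi(m)=m^{-a}$ and $\epsilon_\mu(m)=m^{-b}$ for $0<a<1/2$ and $0\le b<1/2$.

**The rate:** Put $I(m)=m\,\epsilon_\pi(m)^2$ and $m_j=2^jn$. Let $J$ be the largest $j\ge1$ such that
$$
m_j\le N,\qquad I(m_j)\le n\,\epsilon_\mu(n)^2,\qquad I(m_j)\le\log q, \tag{2}
$$
with $J=0$ if there is none. Define
$$
\Phi=\epsilon_\mu(n)\,\epsilon_\pi(m_J)+\sum_{j=1}^J\epsilon_\pi(m_j)\sqrt{I(m_j)/n}. \tag{3}
$$
The first term is the product rate with the propensity learner evaluated at the larger sample size $m_J$. The sum is the cost of not observing the additional treatments. By (1),
$$
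(t/s)^{2\beta}\le I(t)/I(s)\le t/s\qquad(1\le s\le t). \tag{4}
$$
Summing a geometric series shows that $\Phi\lesssim\epsilon_\mu(n)\epsilon_\pi(n)$ always holds.

**Conventions:** Limits are taken as $n\to\infty$, along arbitrary sequences of distributions, learners, curves, $N$ and $q$, with $\kappa,\beta,\omega$ fixed. The results are therefore uniform. Unless stated otherwise, constants depend only on these three fixed quantities.

## 4 A Method for CIs beyond the Product Rate

**Overview:** We **(A)** compute the prediction-powered estimate, **(B)** generate a dictionary from $\mathcal D^2$, **(C)** use it to estimate the remaining bias, and **(D)** recenter the CI. The method does not use $\epsilon_\pi$, $\epsilon_\mu$, $\beta$ or $\omega$.

Split $\mathcal D^1$ into three equal folds for training, calibration and evaluation. These roles are rotated cyclically. Within one rotation, $Q$ denotes the average over the evaluation fold, and $\|h\|_Q^2=Q[h^2]$.

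**Step A: Prediction-powered estimate.** Fit $\hat\pi$ and $\hat\mu$ on the training fold. On the evaluation fold, compute
$$
\hat\gamma=\frac A{\hat\pi(X)}-\frac{1-A}{1-\hat\pi(X)},\qquad \hat\phi=\hat\mu(X,1)-\hat\mu(X,0)+\hat\gamma\,\{Y-\hat\mu(X,A)\}.
$$
Let $\gamma$ and $\phi$ be the same expressions with the true nuisances. The estimator of Wang et al. is
$$
\hat\tau^{\rm PP}=\frac1n\sum_{i=1}^n\{\hat\phi_i-\hat\tau_2(X_i)\}+\frac1N\sum_{i=1}^N\hat\tau_2(\tilde X_i).
$$
Let $\hat\sigma_\Delta^2$ and $\hat\sigma_2^2$ be the empirical variances of the summands in these two averages. Let $\hat\tau^{\rm or}$ be the oracle version of $\hat\tau^{\rm PP}$, with $\phi$ in place of $\hat\phi$.

**Step B: Dictionary.** Put $T=\lfloor\log_2N\rfloor-1$. For each stage $t=1,\dots,T-1$, reserve $T-t$ blocks of $2^t$ covariates $\tilde X_i$. The blocks can all be disjoint, since $\sum_t(T-t)2^t\le2^{T+1}\le N$.

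A *run* starts from $f_0\equiv1/2$. At stage $t$ it does the following:

1. Choose block $i$ of that stage with probability proportional to $2^{-i}$.
2. Give each covariate $x$ in the block an independent Bernoulli$(f_{t-1}(x))$ treatment.
3. Apply the propensity learner to these pairs, and call its output $f_t$.

Runs are independent given the covariates. Let $\mathcal F_k$ consist of the constant $1/2$ and all outputs of stages $t\le k$ in the first $2^k$ runs. We compute these nested sets for
$$
k\le\bar k:=\lfloor\min(n,\log q)/100\rfloor.
$$
Together with Step A, this takes at most $6+\bar k2^{\bar k}\le q$ calls.

**Lemma 4.1 (Dictionary).** *Under Assumptions 3.1 and 3.2, for every $\delta>0$ there is a constant $K=K(\delta,\kappa,\beta,\omega)$ such that, with probability at least $1-\delta$,*
$$
\min_{f\in\mathcal F_k}\|f-\pi\|\le K\epsilon_\pi(m)
$$
*simultaneously for all $k\ge1$ and $1\le m\le N$ with $I(m)\le200k$.*

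*Proof.* See Appendix A.1.

**Step C: Bias correction.** Define
$$
Z=\hat\gamma^2\{Y-\hat\mu(X,A)\},\qquad r(X)=E[Z\mid X],\qquad \Lambda=2/\kappa^2,
$$
with the fitted functions held fixed. The leading bias of Step A is $E[(\pi-\hat\pi)r]$. We construct a vector $v$ that has nearly the same inner products with dictionary differences as the unknown function $r$.

Call an integer $k$ a *level* if $\log_2n\le k\le\bar k$. Let
$$
\mathcal H_k=\{f-f':f,f'\in\mathcal F_k\cup\{\hat\pi\}\}.
$$
Form $24k$ disjoint groups of $\lfloor n/(72k)\rfloor$ calibration observations, and let $M_k(h)$ be the median of the group averages of $h(X)Z$. Write $h^\ell$ for $h$ clipped to $[-\ell,\ell]$.

Choose $v\in[-\Lambda,\Lambda]^{n/3}$, indexed by the evaluation fold, to minimize $\|v\|_Q$ subject to
$$
\big|Q[h^\ell v]-M_k(h^\ell)\big|\le160\Lambda\Big(\|h^\ell\|_Q\sqrt{k/n}+\ell k/n\Big) \tag{5}
$$
for all levels $k$, all $h\in\mathcal H_k$ and all $\ell\in\{1/n,2/n,\dots,1\}$. If this quadratic program is infeasible, set $v=0$. Let $\hat B$ be the average of $Q[v(A-\hat\pi)]$ over the three rotations.

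**Lemma 4.2 (Balance).** *Under Assumption 3.1, with probability tending to one, $\|v\|_Q\le\|r\|_Q$ and*
$$
|Q[h(r-v)]|\le C\big(\|h\|_Q\sqrt{k/n}+k/n^2\big)
$$
*for all levels $k$ and all $h\in\mathcal H_k$.*

*Proof.* See Appendix A.1.

**Step D: Constructing CIs.** For $\alpha\in(0,1)$, report
$$
\hat\tau=\hat\tau^{\rm PP}-\hat B,\qquad \mathcal C_\alpha=\Big[\hat\tau\pm z_{1-\alpha/2}\sqrt{\hat\sigma_\Delta^2/n+\hat\sigma_2^2/N}\Big].
$$
The width is that of the original CI. Let $e_\pi$ and $e_\mu$ be the largest values of $\|\hat\pi-\pi\|$ and $\|\hat\mu-\mu\|$ over the rotations.

**Theorem 4.3 (Validity beyond the product rate).** *Let Assumption 3.1 hold.*

*(i) We have $\hat\tau-\hat\tau^{\rm or}=O_p\big(e_\pi e_\mu+(e_\pi+e_\mu)/\sqrt n\big)$.*

*(ii) Under Assumption 3.2, we also have $\hat\tau-\hat\tau^{\rm or}=O_p\big(\Phi+(e_\pi+e_\mu)/\sqrt n\big)$.*

*(iii) Suppose that $e_\pi+e_\mu=o_p(1)$, that $Y^2$ is uniformly integrable, and that $E[\operatorname{Var}(Y\mid X,A)]$ is bounded away from zero. If either $e_\pi e_\mu=o_p(n^{-1/2})$, or Assumption 3.2 holds with $\Phi=o(n^{-1/2})$, then*
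$$
\Pr(\tau\in\mathcal C_\alpha)\longrightarrow1-\alpha.
$$

*Proof.* See Appendix A.2.

Uniform integrability is automatic for a fixed distribution. The first alternative in (iii) is the hypothesis of Wang et al., in the little-$o$ form that their proof requires. The second gives the following improvement.

**Corollary 4.4.** *Fix the learners and a distribution satisfying Assumption 3.1 with $E[\operatorname{Var}(Y\mid X,A)]>0$. Take $q=\infty$. Suppose that*
$$
\|\hat\pi_m-\pi\|=O_p(m^{-a}),\qquad \|\hat\mu_m-\mu\|=o_p(m^{-b}),\qquad N\gtrsim n^{(1-2b)/(2a)},
$$
*where $1/4<a<1/2$ and $0\le b<1/2$. Then $\Pr(\tau\in\mathcal C_\alpha)\to1-\alpha$. In particular, if $N\ge n^2$, the outcome learner need only be consistent.*

*Proof.* See Appendix A.2.

**Is the correction needed?** Let $A$ be a fair coin and $Y$ a fair sign, independent of each other and of $X$. Take $\hat\pi_m\equiv1/2+m^{-a}/4$ and $\hat\mu_m\equiv m^{-b}$. By identity (9) below, $\hat\tau^{\rm PP}$ has bias of order $n^{-a-b}$. The coverage of the uncorrected CI thus tends to zero when $a+b<1/2$, however large $N$ is.

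## 5 Extension to an Unknown Covariate Shift

We now let the covariate distributions $P_X^1$ and $P_X^2$ of the two datasets differ.

**Assumption 5.1.** The ratio $w=dP_X^1/dP_X^2$ takes values in $[\kappa,1/\kappa]$. A third learner, given $m$ independent covariates from each distribution, returns a function $\hat w_m$ with values in $[\kappa,1/\kappa]$ such that
$$
\Pr\big(\|\hat w_m-w\|>x\,\epsilon_w(m)\big)\le\omega(x)
$$
for all $m\ge1$ and $x>0$. The curve $\epsilon_w$ satisfies the same conditions as $\epsilon_\pi$.

**Step A.** Set $\hat\tau_2\equiv0$. The CI then has the usual AIPW width.

**Step B.** Put $\lambda=1+\lceil8/\kappa\rceil$. Use blocks of size $\lambda2^t$ and $T=\lfloor\log_2(N/\lambda)\rfloor-1$. A run now carries a pair $(f_t,w_t)$, starting from $(1/2,1)$.

In the chosen block, keep the first $2^t$ covariates as a sample from $P_X^2$. Accept each remaining covariate $x$ independently with probability $\kappa w_{t-1}(x)/2$. Use the first $2^t$ accepted covariates as a synthetic sample from $P_X^1$, and draw their treatments from $f_{t-1}$. Train the propensity and ratio learners to obtain $(f_t,w_t)$. If too few covariates are accepted, keep the previous pair. The dictionary collects the functions $f_t$ as before. The total number of calls is at most $6+2\bar k2^{\bar k}\le q$.

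Steps C and D are unchanged.

**Theorem 5.1 (Validity under covariate shift).** *Under Assumption 5.1, Lemma 4.1 and Theorem 4.3 hold for this method, with $I$ redefined throughout, including in (2) and (3), as*
$$
I(m)=m\max\{\epsilon_\pi(m),\epsilon_w(m)\}^2. \tag{6}
$$

*Proof.* See Appendix A.3.

## 6 Optimality

Consider any procedure that sees both datasets, knows $\kappa$, $\omega$ and the learning curves, and calls the learners at most $q$ times on inputs of its choice. If $q=\infty$, it may depend on the learners in any way. Call the procedure *honest* if its interval has coverage at least $1-\alpha$ for all distributions and learners satisfying the assumptions. Let $\mathcal L$ be the infimum, over honest procedures, of the worst-case expected length.

**Theorem 6.1 (Minimax length).** *There is a constant $C_0(\beta)$ with the following property. Let $\omega(x)\ge\min(1,C_0/x^2)$ and $\alpha\in(0,1/2)$. In the setting of Section 3, or in that of Section 5 with (6),*
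$$
\mathcal L\asymp n^{-1/2}+\Phi
$$
*for all $n\ge n_0$, $N\ge n/2$ and $q\in[6,\infty]$. The constants and $n_0$ depend only on $\alpha,\kappa,\beta,\omega$.*

*Proof.* See Appendix A.4.

The condition on $\omega$ ensures that the model includes learners with mean squared error $C_0\epsilon(m)^2$.

**Corollary 6.2 (Power laws).** *Let $\epsilon_\pi(m)=m^{-a}$, $\epsilon_\mu(m)=m^{-b}$ and $\epsilon_w(m)=m^{-c}$, with fixed $a,c\in(0,1/2)$ and $b\in[0,1/2)$. Put $\bar a=a$ without covariate shift and $\bar a=\min(a,c)$ with it. Constants may depend on these exponents.*

*(i) Suppose that $a+b<1/2$, and put $N_0=n^{(1-2b)/(2a)}$. Then $\mathcal L=O(n^{-1/2})$ if and only if*
$$
a+\bar a>1/2,\qquad N\gtrsim N_0,\qquad \log q\gtrsim N_0^{\,1-2\bar a}.
$$

*(ii) Without covariate shift and with $q=\infty$,*
$$
\mathcal L\asymp
\begin{cases}
n^{-a-b}+n^{-1/2},& b\ge a,\\
n^{-b}N^{-a}+n^{-1/2},& b<a,\ a>1/4,\\
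n^{-b}N^{-a}+n^{-1/2}\log n,& b<a=1/4,\\
n^{-b}N^{-a}+n^{-(a+b-4ab)/(1-2a)},& b<a<1/4.
\end{cases}
$$

*Proof.* See Appendix A.4.

**Takeaway:** The product rate is optimal if $N\asymp n$, if $q$ is polynomial in $n$, or if the outcome learner is the faster one. The last case arises because an outcome learner may owe its accuracy to information in the treatments, which are then too costly to simulate.

## 7 Discussion

**Relevance:** A confounded dataset can reduce the bias of ATE estimation even when its treatments and outcomes say nothing about the target population. Its covariates raise the effective sample size of the propensity learner from $n$ to $m_J$, and (3) gives the exact order of the resulting gain.

**Limitations and future work:** The method is not practical at its full call budget, and we report no experiments. Corollary 6.2 shows that a stretched-exponential number of calls is unavoidable for arbitrary black boxes. Particular learners may permit cheaper methods, and additional structure may permit faster rates. The improvement also requires the propensity rate to hold at sample sizes beyond $n$. This is automatic for an asymptotic rate at a fixed distribution, but it does not follow from an error bound for a single fit.

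## A Proofs

### A.1 Supporting lemmas

**Proof of Lemma 4.1.** Choose $L\ge1/\kappa$ with $\omega(L)\le1/8$, and put
$$
G_t=\{f:\|f-\pi\|\le L\epsilon_\pi(2^t)\}.
$$
Then $f_0\in G_0$.

**(1) One stage.** For a block $B$ of stage $t$, let $\psi_B(f)$ be the conditional probability that the learner's output lies in $G_t$ when the treatments on $B$ are drawn from $f$. Treatments drawn from $\pi$ give a sample from the true law. Hence
$$
E_B\,\psi_B(\pi)\ge1/2. \tag{7}
$$
The $\chi^2$ divergence of Bernoulli$(\pi)$ from Bernoulli$(f)$ is $(f-\pi)^2/\{f(1-f)\}$, and $f(1-f)\ge\kappa/2$. Put $D_B(f)=(2/\kappa)\sum_{x\in B}(f-\pi)^2(x)$. The likelihood ratio of the treatments has second moment at most $e^{D_B(f)}$. Cauchy–Schwarz and the definition of $G_{t-1}$ give
$$
\psi_B(f)\ge\psi_B(\pi)^2e^{-D_B(f)},\qquad E_BD_B(f)\le C_1I(2^t)\quad\text{for }f\in G_{t-1}. \tag{8}
$$

**(2) Useful blocks.** Let $p_t$ be the probability, given the covariates, that a run has $f_t\in G_t$. Suppose that $p_{t-1}>0$. Let $\nu$ be the law of $f_{t-1}$ given the covariates and given $f_{t-1}\in G_{t-1}$. Both $p_{t-1}$ and $\nu$ depend only on blocks of earlier stages.

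Call a block $B$ of stage $t$ *useful* if
$$
\psi_B(\pi)\ge1/4\qquad\text{and}\qquad\int D_B(f)\,\nu(df)\le6C_1I(2^t).
$$
By (7), the first condition has probability at least $1/3$. By (8) and Markov's inequality, the second fails with probability at most $1/6$. Given the earlier blocks, the blocks of stage $t$ are therefore useful independently, each with probability at least $1/6$.

Block $i$ is chosen with probability at least $2^{-i}$. If it is useful, (8) and Jensen's inequality give
$$
p_t\ge p_{t-1}\,2^{-i-4}\exp\{-6C_1I(2^t)\}.
$$
Fix an integer $g\ge1$ with $12(5/6)^g\le\delta/2$. A union bound over the first stage of failure shows that, except with probability
$$
\sum_{t=1}^{T-g}\big\{(5/6)^{t+g}+(5/6)^{T-t}\big\}\le\delta/2,
$$
every stage $t\le T-g$ has a useful block with index at most $t+g$. On this event, (4) and $I(1)=1$ give
$$
-\log_2p_t\le\sum_{s=1}^t\{s+g+4+9C_1I(2^s)\}\le K_1I(2^t)\qquad(t\le T-g),
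$$
where $K_1$ depends also on $\delta$. The second inequality also implies $t\le K_1I(2^t)$.

**(3) Many runs.** Choose $k_0\ge2K_1$ with $\sum_{k\ge k_0}\exp(-2^{k/2})\le\delta/2$. Suppose that $k\ge k_0$ and $T\ge g$. Let $t(k)$ be the largest $t\in\{0,\dots,T-g\}$ with $K_1I(2^t)\le k/2$. Then $t(k)\le k$. The first $2^k$ runs all miss $G_{t(k)}$ with conditional probability at most $\exp(-2^{k/2})$. Thus, with probability at least $1-\delta$, the set $\mathcal F_k$ meets $G_{t(k)}$ for every $k\ge k_0$.

Now let $m\le N$ and $I(m)\le200k$. If $t(k)=T-g$, then $2^{t(k)}\ge2^{-g-2}m$. Otherwise $I(2^{t(k)+1})>I(m)/(400K_1)$. In both cases, (4) gives $2^{t(k)}\ge c_1m$ for a constant $c_1\in(0,1)$ depending also on $\delta$. By (1), $\epsilon_\pi(2^{t(k)})\le c_1^{-1/2}\epsilon_\pi(m)$, which proves the claim.

If $k<k_0$ or $T<g$, then $m$ is bounded by a constant. Since $\epsilon_\pi(m)\ge m^{-1/2}$, the function $1/2$ suffices after enlarging $K$. ∎

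**Proof of Lemma 4.2.** Condition on the training fold and the dictionary. Assumption 3.1 gives $E[Z^2\mid X]\le\Lambda^2$ and $|r|\le\Lambda$.

**(1) The vector $(r(X_i))$ is feasible.** Fix a level $k$ and a function $g$ with $|g|\le\ell$. We use three deviation bounds.

First, each calibration group has at least $n/(144k)$ members. Chebyshev's inequality within groups and Hoeffding's inequality across groups give
$$
|M_k(g)-E[gr]|\le24\Lambda\|g\|\sqrt{k/n},
$$
except with probability $e^{-3k}$.

Second, Bernstein's inequality on the evaluation fold gives
$$
|Q[gr]-E[gr]|\le5\Lambda\|g\|\sqrt{k/n}+6\Lambda\ell k/n,
$$
except with probability $2e^{-3k}$.

Third, an average of $m$ i.i.d. nonnegative variables $V$ falls more than $x$ below its mean with probability at most $\exp\{-mx^2/(2EV^2)\}$. Taking $V=g^2$ gives $\|g\|^2\le\|g\|_Q^2+5\ell\|g\|\sqrt{k/n}$, and hence
$$
\|g\|\le\|g\|_Q+5\ell\sqrt{k/n},
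$$
except with probability $e^{-3k}$.

Together these bounds yield
$$
|Q[gr]-M_k(g)|\le29\Lambda\|g\|_Q\sqrt{k/n}+151\Lambda\ell k/n.
$$
For $n\ge8$, level $k$ has at most $n(k2^k+2)^2\le18^k$ constraints. The vector $(r(X_i))$ therefore satisfies all of (5), except with probability at most $4\sum_{k\ge\log_2n}(18/e^3)^k\to0$.

**(2) Consequences.** On this event, minimality gives $\|v\|_Q\le\|r\|_Q$. Since both vectors are feasible, every $h\in\mathcal H_k$ satisfies
$$
|Q[h(r-v)]|\le320\Lambda\big(\|h\|_Q\sqrt{k/n}+\ell k/n\big)+2\Lambda\,Q|h-h^\ell|.
$$
We have $Q|h-h^\ell|\le\|h\|_Q^2/\ell$, and this term vanishes for $\ell=1$. Take the smallest grid point $\ell\ge\min(1,\|h\|_Q\sqrt{n/k})$. It is at most $\|h\|_Q\sqrt{n/k}+1/n$, and the claim follows. ∎

### A.2 Proofs of Theorem 4.3 and Corollary 4.4

For (i) and (ii), it suffices to treat one rotation, with $e_\pi$ and $e_\mu$ denoting its errors. Let $P$ denote expectation over a fresh observation with the fits held fixed. Put $D=\pi-\hat\pi$.

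**(1) Decomposition.** For every bounded $f$, we have $P[\gamma f(X,A)]=P[f(X,1)-f(X,0)]$. Checking the two treatment values gives $\hat\gamma-\gamma=D\gamma\hat\gamma$. Therefore
$$
B_0:=P[\hat\phi-\phi]=P[(\hat\gamma-\gamma)(\mu-\hat\mu)]=P[D\gamma\hat\gamma(\mu-\hat\mu)]. \tag{9}
$$
Since $P[Dr]=P[D\hat\gamma^2(\mu-\hat\mu)]$,
$$
|B_0-P[Dr]|=\big|P[D^2\gamma\hat\gamma^2(\mu-\hat\mu)]\big|\le C\min(e_\pi^2,\,e_\pi e_\mu). \tag{10}
$$
The difference $\hat\tau-\hat\tau^{\rm or}$ is the average over rotations of
$$
\begin{aligned}
Q[\hat\phi-\phi-v(A-\hat\pi)]
={}&(Q-P)[\hat\phi-\phi-Dr]-Q[v(A-\pi)]\\
&+(B_0-P[Dr])+Q[D(r-v)].
\end{aligned}\tag{11}
$$
Assumption 3.1 gives $\|\hat\phi-\phi\|\le C(e_\pi+e_\mu)$ and $\|r\|\le Ce_\mu$. The first term of (11) is thus $O_p((e_\pi+e_\mu)/\sqrt n)$.

The vector $v$ depends on the evaluation fold only through its covariates. Given these covariates, the other folds and the dictionary, the second term is centered with variance at most $3\|v\|_Q^2/n$. By Lemma 4.2 and Markov's inequality, it is $O_p(e_\mu/\sqrt n)$.

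On the event of Lemma 4.2, the last term is at most $2\|D\|_Q\|r\|_Q=O_p(e_\pi e_\mu)$ in absolute value. Together with (10), this proves (i).

**(2) Chaining.** By Assumption 3.2 and (1), $e_\pi=O_p(\epsilon_\pi(n))$ and $e_\mu=O_p(\epsilon_\mu(n))$. If $J=0$, part (ii) follows from (i).

Let $J\ge1$. The summand $j=1$ in (3) gives $\Phi\gtrsim\epsilon_\pi(n)^2\ge1/n$, so (10) is $O_p(\Phi)$. It remains to bound $Q[D(r-v)]$.

For $1\le j\le J$, put $k_j=\lfloor I(m_j)/100\rfloor$. By (2) and (4), $n^{2\beta}\le I(m_j)\le\min(n,\log q)$. For large $n$, each $k_j$ is therefore a level, and $I(m_j)\le200k_j$.

Put $g_0=\hat\pi$, and let $g_j$ be an element of $\mathcal F_{k_j}$ closest to $\pi$. Fix $\delta>0$. By Lemma 4.1, there is a constant $K$ such that, with probability at least $1-\delta$,
$$
\|r\|\le K\epsilon_\mu(n),\qquad \|g_j-\pi\|\le K\epsilon_\pi(m_j)\quad(0\le j\le J). \tag{12}
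$$
We have $D=(\pi-g_J)+\sum_{j=1}^J(g_j-g_{j-1})$. The dictionaries are nested, so $g_j-g_{j-1}\in\mathcal H_{k_j}$. By (4), $\sum_jk_j\le Cn$. Lemma 4.2 now gives
$$
|Q[D(r-v)]|\le2\|\pi-g_J\|_Q\|r\|_Q+C\sum_{j=1}^J\|g_j-g_{j-1}\|_Q\sqrt{k_j/n}+\frac Cn.
$$
The functions on the right and the event (12) are independent of the evaluation fold. On (12), we have $\|g_j-g_{j-1}\|\le3K\epsilon_\pi(m_j)$. By Cauchy–Schwarz, the conditional expectation of the right side is then at most a constant times $\Phi$. Markov's inequality proves (ii).

**(3) Coverage.** Under either alternative in (iii), $\hat\tau-\hat\tau^{\rm or}=o_p(n^{-1/2})$. Given $\hat\tau_2$, the oracle estimator is a sum of independent terms. It has mean $\tau$ and variance
$$
s_n^2=\frac{\operatorname{Var}\{\phi-\hat\tau_2(X)\}}n+\frac{\operatorname{Var}\{\hat\tau_2(X)\}}N\ge\frac{E[\operatorname{Var}(Y\mid X,A)]}n.
$$
Its centered summands are bounded by $C(1+|Y_i|)/n$ or by $C/n$. Uniform integrability gives Lindeberg's condition uniformly in $\hat\tau_2$. Thus $(\hat\tau^{\rm or}-\tau)/s_n\Rightarrow\mathcal N(0,1)$.

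The weak law for uniformly integrable arrays shows that the two oracle empirical variances are consistent. Replacing $\phi$ by $\hat\phi$ changes the first empirical standard deviation by at most the empirical norm of $\hat\phi-\phi$, which is $o_p(1)$. Hence $(\hat\sigma_\Delta^2/n+\hat\sigma_2^2/N)/s_n^2\to1$ in probability. Slutsky's theorem proves (iii). ∎

**Proof of Corollary 4.4.** The outcome error is $O_p(m^{-b}\zeta_0(m))$ for some nonincreasing $\zeta_0\to0$ with $\zeta_0(1)=1$. For sufficiently small $\beta$, Assumption 3.2 holds with
$$
\epsilon_\pi(t)=t^{-a},\qquad \epsilon_\mu(t)=t^{-b}\sup_{s\ge1}\zeta_0(s)\min\{1,(s/t)^\beta\}=o(t^{-b}).
$$
Since $a>1/4$, the sum in (3) is $n^{-2a}\sum_{j\le J}2^{j(1/2-2a)}=O(n^{-2a})$.

The index $J+1$ violates one of the first two conditions in (2). If it violates the first, then $m_J>N/2$. If it violates the second, then
$$
\epsilon_\mu(n)\epsilon_\pi(m_J)\le\epsilon_\pi(m_J)\sqrt{I(m_{J+1})/n}\lesssim n^{-2a}.
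$$
Thus $\Phi\lesssim n^{-2a}+\epsilon_\mu(n)N^{-a}=o(n^{-1/2})$, and Theorem 4.3 applies. ∎

### A.3 Proof of Theorem 5.1

The function (6) satisfies (4) and $I(1)=1$. In the proof of Lemma 4.1, replace $f$ by a pair $(f,\tilde w)$ and replace $\pi$ by $(\pi,w)$. Define $G_t$ by the two conditions
$$
\|f-\pi\|\le L\epsilon_\pi(2^t),\qquad \|\tilde w-w\|\le L\epsilon_w(2^t).
$$
The initial pair lies in $G_0$. We verify (7) and (8).

Starting from $(\pi,w)$, the number of accepted covariates is binomial with mean at least $4\cdot2^t$. By Chebyshev's inequality, it is below $2^t$ with probability at most $2/9$. Given the acceptance indicators, the accepted covariates are i.i.d. from $P_X^1$ and independent of the retained sample from $P_X^2$. Both learners therefore succeed with probability at least $1-2/9-2\omega(L)\ge1/2$. This is (7).

For (8), attach an independent treatment bit and acceptance bit to every covariate in the block, ignoring the bits that are not used. Acceptance probabilities lie in $[\kappa^2/2,1/2]$, so the $\chi^2$ divergence for an acceptance bit is at most $(\tilde w-w)^2$. The first inequality in (8) thus holds with
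$$
D_B(f,\tilde w)=\sum_{x\in B}\big\{(2/\kappa)(f-\pi)^2+(\tilde w-w)^2\big\}(x).
$$
Since $dP_X^2/dP_X^1\le1/\kappa$, its expectation is at most $CI(2^t)$ on $G_{t-1}$.

The rest of the proof of Lemma 4.1 uses only (1), (4), (7), (8) and $2^T\asymp N$. The proofs of Lemma 4.2 and Theorem 4.3 use equality of the covariate distributions only to center $\hat\tau^{\rm or}$. That step is immediate when $\hat\tau_2\equiv0$. ∎

### A.4 Proofs of Theorem 6.1 and Corollary 6.2

By Theorem 4.3(ii), Theorem 5.1 and Chebyshev's inequality, $\hat\tau-\tau=O_p(n^{-1/2}+\Phi)$ uniformly. For a sufficiently large constant $K$ and all large $n$, the interval $\hat\tau\pm K(n^{-1/2}+\Phi)$ is honest. This proves the upper bound.

For the lower bound, we use the following two-point argument. Suppose that two mixtures of distributions have ATEs $\tau_+$ and $\tau_-$, share the same learners, and have total variation distance at most $1/2-\alpha$. Under the first mixture, an honest interval contains both ATEs with probability at least $1/2-\alpha$. Hence $\mathcal L\gtrsim|\tau_+-\tau_-|$.

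By Markov's inequality, the learners satisfy the assumptions if their mean squared errors are at most $C_0\epsilon(m)^2$ for every $m$. In the verifications below, these constants depend only on $\beta$.

**(1) The parametric term.** Let $X$ be constant and $A$ a fair coin. Let $Y$ be Bernoulli with mean $1/2+\sigma c_2A/\sqrt n$, where $\sigma=\pm1$. The law of $\mathcal D^2$ does not depend on $\sigma$. The propensity score and the density ratio are known. Twice the sample mean of $AY$ estimates the treated mean with mean squared error at most $1/m\le\epsilon_\mu(m)^2$. For small $c_2$, Pinsker's inequality and the two-point argument give $\mathcal L\gtrsim n^{-1/2}$.

**(2) A family of distributions.** Write $\eta=\epsilon_\mu(n)$. For binary vectors, put $h_\theta(\xi)=(-1)^{\langle\theta,\xi\rangle}$. Put $\bar A=2A-1$ and $\bar Y=2Y-1$, with $Y\in\{0,1\}$.

A *component* has parameters $k,k'$ and $m^\circ\ge n$, with $k\ge n\epsilon_\pi(m^\circ)^2$. It consists of two covariate regions:

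- an *effect region* of mass $p=c_0k/n$, with a secret $\theta\in\mathbb F_2^k$;
- a *hint region* of mass $p'=c_0k'/m^\circ$, with a secret $\theta'\in\mathbb F_2^{k'}$.

The covariate records its region, a vector $\xi$ of the corresponding length, and a sign $S$. One further region carries the remaining mass. This finite covariate space can be embedded in $\mathbb R^d$. Under the reference law $\mathbb P_0$, in both datasets, $\xi$ is uniform within each region and $S,\bar A,\bar Y$ are independent fair signs.

Fix $\sigma=\pm1$, common to all components. In the effect region, multiply the density of a $\mathcal D^1$ record by
$$
1+(u\bar A+\sigma z\bar Y)h_\theta(\xi),\qquad u=\tfrac14\epsilon_\pi(m^\circ)\sqrt{n/k},\quad z=\tfrac14\min\{1,\eta\sqrt{n/k}\}.
$$
Both $u$ and $z$ are at most $1/4$. In this region,
$$
\pi=\frac{1+uh_\theta}2,\qquad \mu=\frac12+\frac{\sigma zh_\theta}{2(1+u\bar Ah_\theta)},\qquad \mu(X,1)-\mu(X,0)=-\frac{\sigma uz}{1-u^2}.
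$$
The hint region has one of three types:

- *Treatment:* multiply the density in $\mathcal D^1$ by $1+\bar Ah_{\theta'}(\xi)/2$.
- *Shift:* multiply the density in $\mathcal D^1$ by $1+Sh_{\theta'}(\xi)/2$.
- *Shared:* multiply the densities in both datasets by $1+Sh_{\theta'}(\xi)/2$.

The *default* type is treatment if $I(m^\circ)=m^\circ\epsilon_\pi(m^\circ)^2$, and shift otherwise. The shift type thus never occurs in the setting of Section 3. The required bounds on $\pi$, $w$ and $Y$ hold in all cases, and potential outcomes can be chosen to satisfy unconfoundedness.

Hint regions have no treatment effect. Whatever its secrets, a component contributes to $\tau$ an amount with sign $-\sigma$ and size
$$
\frac{puz}{1-u^2}\asymp\epsilon_\pi(m^\circ)\min\{\sqrt{k/n},\eta\}. \tag{13}
$$

We use four instances. In (a)–(c), we set $k'=k$ and $\theta'=\theta$.

- **(a)** If $J\ge1$, take one component for each $1\le j\le J$, with $m^\circ=m_j$, $k=\lceil I(m_j)\rceil$ and the default hint.
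- **(b)** If $J=0$ and $I(m_1)>n\eta^2$, take one component with $m^\circ=n$, $k=\lceil I(n)\rceil$ and the default hint.
- **(c)** If $I(m_{J+1})\le n\eta^2$ and $m_{J+1}>N$, take one component with $m^\circ=m_{J+1}$, $k=\lceil n\eta^2\rceil$ and a shared hint.
- **(d)** If $\log q<I(m_{J+1})\le n\eta^2$, take one component with $m^\circ=m_{J+1}$, $k=\lceil n\eta^2\rceil$, $k'=\lceil4I(m^\circ)\rceil$ and the default hint. Here $\theta$ and $\theta'$ are separate secrets.

In each instance, $k\ge I(m^\circ)\ge n\epsilon_\pi(m^\circ)^2$, as required. By (4), $\sum(k+k')\lesssim n$. The masses therefore sum to at most one for a sufficiently small $c_0=c_0(\beta)\le1/32$.

By (13), the ATE in (a) has the order of the sum in (3). In (b), (c) and (d), it has order $\eta\,\epsilon_\pi(m_J)$. Since $J+1$ violates (2), one of these last three instances is available unless $J\ge1$ and $I(m_{J+1})>n\eta^2$. In that remaining case, the last summand of (3) is at least $\eta\,\epsilon_\pi(m_J)/\sqrt2$. Hence some available instance has $|\tau|\gtrsim\Phi$.

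**(3) The learners.** We first prove a decoding bound. Suppose that a region has mass $p$. In it, let $\xi$ be uniform on $\mathbb F_2^k$, and let an observed sign $U$ satisfy $E[U\mid\xi]=\rho h^*(\xi)$, where $\rho>0$ and $h^*$ is one of the functions $\pm h_\theta$. From $m$ records, choose among these functions a maximizer $\hat h$ of $\sum U_ih(\xi_i)$, where the sum is over records in the region.

A wrong $h$ disagrees with $h^*$ on a set of mass $p_1\ge p/2$. By Chernoff's bound, its score is at least that of $h^*$ with probability at most
$$
\big(1-p_1+p_1\sqrt{1-\rho^2}\big)^m\le e^{-mp\rho^2/4}.
$$
Consequently,
$$
\Pr(\hat h\ne h^*)\le\min\{1,2^{k+1}e^{-mp\rho^2/4}\}\le\min\Big\{1,\frac{16k}{mp\rho^2}\Big\}. \tag{14}
$$

*Propensity and ratio learners.* Apply (14) in each hint region, with $U=\bar A$ or $U=S$. Decoding fails with probability $O(\min\{1,m^\circ/m\})$.

In (a)–(c), the propensity learner substitutes the decoded secrets into the formula for $\pi$. In (d), it is a black box containing $(\theta,\theta')$. It returns the true $\pi$ if the secret decoded from its input equals $\theta'$, and the constant $1/2$ otherwise. In all instances, the ratio learner substitutes the decoded secrets in regions of shift type and returns $1$ elsewhere.

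A failure in one component costs squared propensity error $O(pu^2)$, plus $O(p')$ for a treatment hint. Both are $O(\epsilon_\pi(m^\circ)^2)$. For a shift hint, it costs squared ratio error $O(p')=O(\epsilon_w(m^\circ)^2)$. For either curve $\epsilon$, condition (1) gives
$$
\sum_{j\ge0}\epsilon(m_j)^2\min\{1,m_j/m\}\le\epsilon(m)^2\sum_{j\ge0}\min\{m_j/m,\,m/m_j\}^{2\beta}\lesssim\epsilon(m)^2.
$$
Both learners thus attain their curves at every sample size.

*Outcome learner.* In (a), (c) and (d), we have $k\le2n\eta^2$ for every component. Hence $z\asymp1$, and also $\sum p\lesssim\eta^2$. Apply (14) in each effect region with $U=\bar Y$. This recovers $\sigma h_\theta$, and therefore both $\sigma$ and $\theta$. The resulting estimate of $\mu$ has mean squared error
$$
O\big(\eta^2\min\{1,n/m\}\big)=O(\epsilon_\mu(m)^2).
$$
In (b), decode $\theta$ from the hint, which fails with probability $O(\min\{1,n/m\})$. Estimate $\sigma$ by the sign of $\sum\bar Y_ih_{\hat\theta}(\xi_i)$ over the effect region. With the true $\theta$, this sign is wrong with probability at most $e^{-mpz^2/2}$. A failure costs $O(pz^2)$, and $pz^2\le\eta^2$. The mean squared error is therefore $O(\eta^2\min\{1,n/m\}+1/m)=O(\epsilon_\mu(m)^2)$.

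**(4) Indistinguishability.** Draw all distinct secrets independently and uniformly. Let $\mathbb P_\sigma$ be the resulting mixture law of the two datasets.

Given the secrets, the likelihood ratio with respect to $\mathbb P_0$ is a product of factors $1+y_ih_\theta(\xi_i)$. Each factor involves one secret, and its coefficient $y_i\in[-1/2,1/2]$ does not depend on any secret. Let $\mathcal E$ be the event that, for every secret, the vectors $\xi_i$ in its factors are linearly independent over $\mathbb F_2$. On $\mathcal E$, their parities are independent fair signs under the prior, so the averaged likelihood ratio equals one.

For a secret of length $k$, let $M$ be the number of its factors. This is a sum of independent indicators with $E_0M\le4c_0k\le k/8$. For the shared hint, this uses $m^\circ>N$. Given $M$, the vectors are dependent with probability at most $2^{M-k}$, and
$$
E_0\,2^{M-k}\le2^{-k}e^{k/8}\le e^{-k/2}. \tag{15}
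$$
There are $O(\log n)$ secrets, each of length at least $n^{2\beta}$. Hence
$$
\operatorname{TV}(\mathbb P_\sigma,\mathbb P_0)\le\mathbb P_0(\mathcal E^c)\to0.
$$
In (a)–(c), the learners depend on neither the secrets nor $\sigma$. The two-point argument applies directly.

**(5) The call budget.** In (d), run the procedure with a dummy propensity learner that always returns $1/2$. Let $\Gamma$ be the set of hint secrets decoded from its queries to this learner. Then $|\Gamma|\le q$, and $\Gamma$ depends only on the data and the procedure's randomness. If $\theta'\notin\Gamma$, the real and dummy executions coincide.

On $\mathcal E$, the factors involving $\theta$ average to one. The $M'$ factors involving $\theta'$ have product at most $2^{M'}$. By (15), under either mixture,
$$
\Pr(\theta'\in\Gamma,\ \mathcal E)\le q\,E_0\,2^{M'-k'}\le qe^{-k'/2}\le e^{-I(m^\circ)}\to0.
$$
The dummy execution therefore has coverage at least $1-\alpha-o(1)$ under both mixtures. By step (4), it contains both ATEs with probability at least $1-2\alpha-o(1)$. The same then holds for the real execution.

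In every case, $\mathcal L\gtrsim\Phi$. Together with step (1), this proves Theorem 6.1. ∎

**Proof of Corollary 6.2.** For power laws,
$$
m_J\asymp\max\Big\{n,\ \min\big(N,\ n^{\frac{1-2b}{1-2\bar a}},\ (\log q)^{\frac1{1-2\bar a}}\big)\Big\},\qquad
\Phi=n^{-b}m_J^{-a}+n^{-a-\bar a}\sum_{j=1}^J2^{j(1/2-a-\bar a)}.
$$

(i) Here $N_0/n\to\infty$. The first term of $\Phi$ is $O(n^{-1/2})$ exactly when $m_J\gtrsim N_0$. This is equivalent to $a+\bar a\ge1/2$ together with the stated bounds on $N$ and $q$. In that case $J\to\infty$, so the second term is $O(n^{-1/2})$ exactly when $a+\bar a>1/2$.

(ii) If $b\ge a$, then $J=0$. If $b<a$, the first term of $\Phi$ has order
$$
n^{-b}N^{-a}+n^{-(a+b-4ab)/(1-2a)}.
$$
For $a>1/4$, both the last power and the sum in $\Phi$ are $o(n^{-1/2})$. For $a<1/4$, the sum is at most a constant times its last summand, which is at most $n^{-b}m_J^{-a}$ by (2).

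For $a=1/4$, the sum equals $J/\sqrt n$, and $J\lesssim\log n$. If $N\ge n^{3/2-2b}$, then $J\asymp\log n$. Otherwise $n^{-b}N^{-1/4}$ already exceeds $n^{-1/2}\log n$ for large $n$. ∎
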